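# Exact conditions for converse duality in nondifferentiable fractional programming

Claude

*Autonomous unpublished manuscript*

The converse duality theorem of Mond and Craven for a concave-convex fractional program with support functions is strengthened, and a verifiable criterion is given for their solvability hypothesis. The sets of Lagrangian minimizers which force converse duality at a positive dual minimum are then determined. For feasible programs on $\mathbb R^n$, $n\ge2$, such a set forces equality of the optimal values exactly when it is bounded. If the multipliers are relatively interior, it does so exactly when it is a cylinder over a continuous convex set.

## Introduction

Let $-f$ and $g$ be finite convex functions on $\mathbb R^n$. Let $S\subset\mathbb R^m$ be a closed convex cone with dual cone $S^*$, and let $h:\mathbb R^n\to\mathbb R^m$ be continuous, with $y^Th$ convex for each $y\in S^*$. Given nonempty closed convex sets $C_1,C_2\subset\mathbb R^n$, with support functions $s(\cdot|C_i)$, put
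$$N=f-s(\cdot|C_1),\qquad G=g+s(\cdot|C_2).$$
Let $X_0$ be open and convex. Let $\Omega$ consist of those $x\in X_0$ with $-h(x)\in S$ at which both support functions are finite, and assume $G>0$ on $\Omega$. The primal problem is
$$\text{(P):}\qquad\text{maximize } N(x)/G(x)\ \text{ subject to } x\in\Omega .$$

For $\lambda=(y,v,w)\in\Lambda=S^*\times C_1\times C_2$, define
$$L(x;z,\lambda)=-f(x)+zg(x)+y^Th(x)+(v+zw)^Tx .$$
The dual problem (D) of Mond and Craven [8] is to minimize $z$ over $u\in X_0$, $z\ge0$ and $\lambda\in\Lambda$, subject to
$$0\in\partial(-f+zg)(u)+\partial(y^Th)(u)+v+zw,\tag{1}$$
$$L(u;z,\lambda)\ge0 .\tag{2}$$
These constraints say that $L(\cdot;z,\lambda)$ attains a nonnegative minimum over $\mathbb R^n$ at $u$. Since $zG-N\ge L(\cdot;z,\lambda)$ on $\Omega$, weak duality holds.

Suppose (D) has an optimal solution $(u_0,z_0,\lambda_0)$, where $\lambda_0=(y_0,v_0,w_0)$. If $z_0=0$, weak duality shows that any feasible point of (P) with nonnegative objective is optimal, as noted in [8]. *From now on, $z_0>0$.* Write
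$$\Phi=L(\cdot;z_0,\lambda_0),\qquad \mu=\min\Phi\ge0,\qquad \gamma(x)=g(x)+w_0^Tx,\qquad \lambda_\beta=\lambda_0+\beta(\lambda-\lambda_0).$$
The closed convex set $M=\{x\in\mathbb R^n:\Phi(x)=\mu\}$ will be called the *fibre* of the dual solution.

Consider the system formed by (1) and equality in (2), with unknowns $(u,z)$. It is *solvable near* $u_0$ if $\gamma(u_0)>0$ and, for each $\lambda\in\Lambda$, the system with multiplier $\lambda_\beta$ has solutions for all small $\beta>0$, with $u\to u_0$ as $\beta\downarrow0$. Under this hypothesis, Theorem 2 of [8] states that (P) attains the maximum $z_0$. That paper leaves open the problem of finding a verifiable criterion for solvability without differentiability.

Theorem 1 below weakens the hypothesis. Theorem 2 replaces it by conditions which allow unbounded fibres and unsolvable perturbed systems, and Theorem 3 gives the solvability criterion. Theorems 4 and 5 give necessary and sufficient conditions on the fibre.

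Some geometric terms are needed. Denote the recession cone of $M$ by $0^+M$, and its lineality space by $V=0^+M\cap(-0^+M)$. A vector $d\ne0$ is an *inner direction* of $M$ if, for every $x\in\mathbb R^n$, $x+td\in M$ for all large $t$. If there is such a direction, then $M$ contains a translate of every simplex, so it has interior points.

Call $M$ a *continuous cylinder* if each $d\in0^+M$ either lies in $V$ or is inner. The name refers to the continuous convex sets of Gale and Klee [5], which have no boundary rays or asymptotes; only the definition just given will be used. Compact convex sets, affine subspaces and solid paraboloids are examples.

A *recession direction* of a continuous convex function on $M$ is a vector $d\in0^+M$ along which the function is nonincreasing. We repeatedly use the fact that a closed convex function which is bounded above on one ray is nonincreasing along all rays with the same direction [9, §8].

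## Converse duality theorems

Set $k_\lambda=L(\cdot;z_0,\lambda)-\Phi$, and
$$\mathcal K=\{tk_\lambda:t\ge0,\ \lambda\in\Lambda\}.$$
This is a finite-dimensional convex cone of continuous functions, each convex on $M$. Let $R$ be the cone of recession directions common to their restrictions to $M$. Explicitly, $d\in R$ if and only if $d\in0^+M$,
$$s(d|C_1)=v_0^Td,\qquad s(d|C_2)=w_0^Td,$$
and $h(u_0)-h(u_0+td)$ lies in $S$ and is orthogonal to $y_0$ for all $t\ge0$.

Call $\lambda_0$ *polyhedral on $M$* if the restrictions to $M$ of the members of $\mathcal K$ are affine and form a finitely generated cone. This holds whenever $\lambda_0$ lies in the relative interior $\operatorname{ri}\Lambda$, because $\mathcal K$ is then a linear space of functions convex on $M$.

**THEOREM 1.** *Let* (D) *attain a minimum $z_0>0$. Then* (P) *attains the maximum $z_0$ under either of the following hypotheses.*

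(a) *There is a compact convex set $Q\subset X_0$ such that, for each $\lambda\in\Lambda$, there are arbitrarily small $\beta>0$ for which* (D) *has a feasible point $(u,z,\lambda_\beta)$ with $u\in Q$, equality in* (2), *and $g(u)+w_\beta^Tu\ge0$. In this case $Q$ contains a maximizer.*

(b) *$M\subset X_0$, and either $R=\{0\}$, or $R$ is a linear subspace and $\Omega\ne\emptyset$.*

In particular, (b) holds if $M$ is a bounded subset of $X_0$.

**THEOREM 2.** *Let* (D) *attain a minimum $z_0>0$, with $M\subset X_0$ and $\lambda_0$ polyhedral on $M$, and let $\Omega\ne\emptyset$. Suppose that $R\subset V$ or that $R$ contains an inner direction of $M$; this is so whenever $M$ is a continuous cylinder. Then*
$$\sup(\mathrm P)=\min(\mathrm D).$$
*More precisely, either* (P) *attains the maximum $z_0$, or there is a sequence in $\Omega$ along which $G\to\infty$ and $z_0G-N$ is bounded.*

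The proofs share some preliminaries. Put $p=\sup_{\lambda\in\Lambda}L(\cdot;z_0,\lambda)$. Then $p\ge\Phi\ge0$, $\Omega=\{x\in X_0:p(x)<\infty\}$, and $p=z_0G-N$ on $\Omega$. Hence $x$ solves (P), with value $z_0$, provided that
$$\mu=0,\qquad x\in M\cap X_0,\qquad k(x)\le0\ \text{ for all } k\in\mathcal K.\tag{3}$$
Conversely, a feasible point with value $z_0$ has $p=\Phi=0$, and so lies in
$$M_0=\{x\in M: s(x|C_1)=v_0^Tx,\ s(x|C_2)=w_0^Tx\}.$$

Since $\Phi$ is constant on $M$, each of its convex summands is affine there. Thus $\gamma$ agrees on $M$ with an affine function $\ell_0$, whose gradient will be denoted by $a_0$.

Suppose $M\subset X_0$, $x\in\Omega$, $d\in R$ and $t\ge0$. The open convex set $X_0$ contains a ray with direction $d$, so $x+td\in X_0$. Each $L(\cdot;z_0,\lambda)$ is nonincreasing along $d$. Also $\gamma(x+td)\le\gamma(x)+ta_0^Td$, while $G-\gamma$ is sublinear and vanishes at $d$. Therefore
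$$x+td\in\Omega,\qquad p(x+td)\le p(x),\qquad 0<G(x+td)\le G(x)+ta_0^Td .\tag{4}$$
In particular, $a_0^Td\ge0$ on $R$ if $M\subset X_0$ and $\Omega\ne\emptyset$.

**LEMMA.** *Let $M\subset X_0$, and let $\psi=k-\varepsilon\gamma$, where $k\in\mathcal K$ and $\varepsilon>0$. Suppose that either*

(i) *the recession directions of $\psi|_M$ form a linear subspace, or*

(ii) *$M$ has interior points and $\psi$ is constant on $M$.*

*Then $\mu=0$ and $\inf_M\psi\le0$.*

Proof. Write $k=tk_\lambda$. For small $\theta>0$,
$$(z_0-\theta tz_0-\theta\varepsilon)w_0+\theta tz_0w\in(z_0-\theta\varepsilon)C_2 .$$
It follows that $\Phi_\theta=\Phi+\theta\psi$ equals $L(\cdot;z_0-\theta\varepsilon,\lambda')$ for some $\lambda'\in\Lambda$, and is convex. By the optimality of $z_0$,
$$\Phi_\theta(u)<0\quad\text{whenever } u\in X_0 \text{ minimizes } \Phi_\theta .\tag{5}$$

In case (ii), $\Phi_\theta$ is constant on a set $M$ with interior points, so every $u\in M$ minimizes it. Then (5) gives $\mu+\theta\psi(u)<0$ for all small $\theta>0$, and the result follows.

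In case (i), let $E$ be the subspace. Both $\Phi$ and $\Phi_\theta$ are constant on $u_0+E$, so both are invariant under translation by $E$. On $M\cap E^\perp$ the function $\psi$ has no nonzero recession direction, so its minimizers there form a nonempty compact set $A$. Take a closed ball $B$ of $E^\perp$ with $A$ in its relative interior, and let $u_\theta$ minimize $\Phi_\theta$ on $B$. For $a\in A$,
$$\Phi(u_\theta)+\theta\psi(u_\theta)\le\mu+\theta\psi(a).$$
Thus $\psi(u_\theta)\le\psi(a)$, and $\Phi(u_\theta)\to\mu$ as $\theta\downarrow0$. All cluster points of $u_\theta$ therefore lie in $A$.

For small $\theta$, the point $u_\theta$ consequently lies in $X_0$ and in the relative interior of $B$, and so minimizes $\Phi_\theta$ on $\mathbb R^n$. By (5), $\mu+\theta\psi(u_\theta)<0$. This gives $\mu=0$, and $\psi\le0$ at any cluster point. □

Proof of Theorem 1. (a) Fix $\lambda$. The given feasible points have $z\ge z_0$, so
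$$0=L(u;z,\lambda_\beta)\ge L(u;z_0,\lambda_\beta)=\Phi(u)+\beta k_\lambda(u).$$
Hence $k_\lambda(u)\le0$, and $\Phi(u)\to0$ as $\beta\downarrow0$. Passing to a cluster point shows that $\mu=0$, that $M\cap Q\neq\emptyset$, and that $\min_{M\cap Q}k_\lambda\le0$.

Now $k_\lambda(x)$ is affine in $\lambda$, and is continuous and convex in $x$ on the compact convex set $M\cap Q$. The minimax theorem [4] gives
$$\min_{x\in M\cap Q}\ \sup_\lambda k_\lambda(x)=\sup_\lambda\ \min_{x\in M\cap Q}k_\lambda(x)\le0 .$$
So (3) holds at a point of $Q$.

(b) For a function $\psi$ continuous and convex on $M$, put $\psi^*(\xi)=\sup_{x\in M}[\xi^Tx-\psi(x)]$. By [9, Theorem 13.3], $d$ is a recession direction of $\psi|_M$ exactly when $\xi^Td\le0$ for all $\xi\in\operatorname{dom}\psi^*$. The convex cone
$$K=\bigcup_{k\in\mathcal K}\operatorname{dom}k^*$$
therefore has polar $R$. Its closure is the subspace $R^\perp$, and so $K=R^\perp$. We have $a_0\in R^\perp$, by (4) if $R\ne\{0\}$. Hence $k_1-\gamma$ is bounded below on $M$ for some $k_1\in\mathcal K$.

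Consider the finite-dimensional convex cone
$$\Gamma=\{(k,\varepsilon,\xi):k\in\mathcal K,\ \varepsilon\ge0,\ \xi\in\operatorname{dom}(k-\varepsilon\gamma)^*\}.$$
Its projection on the last factor is $K-\mathbb R_+a_0=K$. Linear maps carry relative interiors onto relative interiors [9, Theorem 6.6], so $\operatorname{ri}\Gamma$ contains a point $(k_2,\varepsilon_2,0)$.

Let $k\in\mathcal K$ be bounded below on $M$, and let $t\ge0$. Since $\operatorname{ri}\Gamma+\Gamma\subset\operatorname{ri}\Gamma$, the point $(k_1+k_2+tk,\,1+\varepsilon_2,\,0)$ also lies in $\operatorname{ri}\Gamma$. A relative interior point is relatively interior to its section [9, Theorem 6.8]. Thus
$$0\in\operatorname{ri}\operatorname{dom}\psi_t^*,\qquad\text{where }\ \psi_t=k_1+k_2+tk-(1+\varepsilon_2)\gamma .$$
So $\psi_t$ satisfies (i) of the Lemma. It follows that $\mu=0$ and that $\inf_M\psi_0+t\inf_Mk\le0$ for all $t\ge0$. As $\inf_M\psi_0$ is finite, $\inf_Mk\le0$.

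The function $q(\xi)=\inf_{k\in\mathcal K}k^*(\xi)$ is convex, since $k^*(\xi)$ is jointly convex in $(k,\xi)$. Its domain is the subspace $K$, and $q(0)=0$ by the last paragraph. So $q$ is proper and has a subgradient $x$ at $0$ [9, Theorems 7.2 and 23.4]. Then $\xi^Tx-k^*(\xi)\le0$ for all $\xi$ and $k$. By biconjugation, $x\in M$ and $k(x)\le0$ for all $k\in\mathcal K$. This is (3). □

Proof of Theorem 2. Along a sequence of the stated kind, $N/G\to z_0$. Assume that there is no such sequence; we prove (3).

Since $\gamma\le G$, the function $\gamma$ is then bounded above on every subset of $\Omega$ on which $p$ is bounded. Together with (4), this gives
$$a_0^Td=0\qquad(d\in R).\tag{6}$$
Choose $k_1,\dots,k_r\in\mathcal K$ whose restrictions generate $\mathcal K|_M$. Let $\ell_j$ be an affine function on $\mathbb R^n$, with gradient $a_j$, which agrees with $k_j$ on $M$. Put
$$W=\{e:a_j^Te\le0,\ 1\le j\le r\},$$
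so that $R=W\cap0^+M$. We consider systems of the form
$$\ell_j-c_j\le0\quad(1\le j\le r),\qquad\text{with or without}\quad c_0-\ell_0\le0,\tag{7}$$
and establish three assertions.

(A) For some $x_0\in M$, $\gamma$ is bounded above on $\{x\in M:\ell_j(x)\le\ell_j(x_0),\ 1\le j\le r\}$.

(B) If a system (7) has no solution in $M$, then some nonnegative combination of its left sides has a positive infimum on $M$.

(C) There is $\bar k\in\mathcal K$, bounded below on $M$, such that $\bar k+k-\gamma$ satisfies (i) or (ii) of the Lemma whenever $k\in\mathcal K$ and $k-\gamma$ is bounded below on $M$.

*Case 1: $R$ contains an inner direction $d$.* By (4), moving a feasible point along $d$ gives a point $x_0\in M\cap\Omega$. On the set in (A) we have $p\le p(x_0)$, which proves (A).

By (6), a solution of (7) remains a solution when moved along $d$, and it eventually enters $M$. So a system with no solution in $M$ has none in $\mathbb R^n$. By Farkas's lemma, some nonnegative combination of its left sides is then a positive constant. This proves (B).

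For (C), take $\bar k=0$. On $M$, $k-\gamma$ agrees with an affine function $\ell$ which is nonincreasing along $d$. For any $x\in\mathbb R^n$ and large $t$,
$$\ell(x)\ge\ell(x+td)\ge\inf_M(k-\gamma)>-\infty .$$
Hence $\ell$ is constant, and (ii) holds.

*Case 2: $R\subset V$.* Let $\pi$ be the orthogonal projection onto $V^\perp$. The set $\pi M=M\cap V^\perp$ is closed, and its recession cone is pointed. If $e\in W$ and $\pi e\in0^+M$, then $e\in R\subset V$. Thus
$$\pi W\cap0^+(\pi M)=\{0\}.\tag{8}$$
Let $Z$ be the solution set of a system (7). If $Z\ne\emptyset$, then $\pi Z$ is a polyhedron whose recession cone lies in $\pi W$. By (8), $\pi Z$ and $\pi M$ have no common nonzero recession direction.

For (A), take any $x_0\in M$, put $c_j=\ell_j(x_0)$, and omit the last inequality in (7). Then $\pi Z\cap\pi M$ is bounded, so $Z\cap M\subset Z\cap\pi^{-1}(B)$ for some cube $B$. The latter polyhedron has recession cone $W\cap V=R$. By (6), $\ell_0$ is bounded on it.

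For (B), Farkas's lemma applies as before if $Z=\emptyset$. Otherwise $\pi Z$ and $\pi M$ are disjoint closed convex sets with no common nonzero recession direction, and so are strongly separated [9, Corollary 11.4.1]. This gives an affine function which is nonpositive on $Z$ and has a positive infimum on $M$. By the affine form of Farkas's lemma [9, Theorem 22.3], it is majorized by a nonnegative combination of the left sides of (7).

For (C), use (8) to separate a compact base of $0^+(\pi M)$ strongly from the closed cone $\pi W$. We obtain $a\in V^\perp$ with $a^Te\le0$ on $W$ and $a^Td>0$ on $0^+M\setminus V$. (If $0^+M=V$, take $a=0$.) By Farkas's lemma, $a=\sum_{j=1}^r t_ja_j$ with $t_j\ge0$. Put $\bar k=\sum t_jk_j$. The recession directions of $\bar k|_M$ form exactly the subspace $V$, so $\bar k$ is bounded below on $M$. An affine function bounded below on $M$ has nonnegative slope on $0^+M$ and zero slope on $V$. Adding it to $\bar k$ therefore leaves the recession directions unchanged, and (i) holds.

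*Conclusion in both cases.* Take $x_0$ as in (A), and take $c_0$ larger than the bound for $\gamma$ there. By (B), there are $t_j\ge0$ with
$$\inf_M\Big[\sum_{j=1}^rt_j\big(\ell_j-\ell_j(x_0)\big)+t_0(c_0-\ell_0)\Big]>0 .$$
Evaluation at $x_0$ shows that $t_0>0$. So $\hat k-\gamma$ is bounded below on $M$ for some $\hat k\in\mathcal K$. By (C) and the Lemma, $\mu=0$.

Suppose that the system $\ell_j\le0$ $(1\le j\le r)$ has no solution in $M$. Then (B) gives $k\in\mathcal K$ with $\inf_Mk>0$. For large $t$, the function $\bar k+\hat k+tk-\gamma$ has a positive infimum on $M$, which contradicts (C) and the Lemma. So the system has a solution in $M$, and this solution satisfies (3). □

**THEOREM 3.** *If* (D) *attains a minimum $z_0>0$ with fibre $\{u_0\}$, then the system of Mond and Craven is solvable near $u_0$. Any closed convex set which contains $u_0$ and another point is the fibre at a positive dual minimum of some program whose system is not solvable near $u_0$.*

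Proof. Let $M=\{u_0\}$. By Theorem 1(b), $u_0$ solves (P) and lies in $M_0$. So $\mu=0$ and $\gamma(u_0)=G(u_0)>0$. Fix $\lambda$, and a closed ball $B\subset X_0$ about $u_0$ on which $\gamma>0$.

As $(z,\beta)\to(z_0,0)$, $L(\cdot;z,\lambda_\beta)$ tends to $\Phi$ uniformly on $B$. Hence there is $\delta\in(0,z_0)$ such that, for $|z-z_0|\le\delta$ and small $\beta\geq0$, its minimum $m(z,\beta)$ over $B$ is attained in the interior and is global. The function $m$ is continuous, $m(z_0,0)=0$, and $m(\cdot,0)$ is strictly increasing. So
$$m(z_0-\delta,\beta)<0<m(z_0+\delta,\beta)$$
for small $\beta$. A zero of $m(\cdot,\beta)$ gives a solution of the system with $u\in B$. Since $B$ may be arbitrarily small, solutions can be chosen with $u\to u_0$.

Next we check that, for any program, solvability near $u_0$ implies hypothesis (a) of Theorem 1. The values of $z$ in the solutions tend to $z_*=z_0-\mu/\gamma(u_0)$. In the limit, $u_0$ minimizes $L(\cdot;z_*,\lambda_0)$ with value zero. So $(u_0,z,\lambda_0)$ is feasible for all nonnegative $z\in[z_*,z_0]$, which forces $z_*=z_0$. The solutions are therefore feasible for (D) when $\beta$ is small, and (a) holds for every small closed ball $Q$ about $u_0$. In particular, $u_0$ is a limit of points of $\Omega$.

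Now let $M$ contain $u_0$ and $u_1\ne u_0$. Take $X_0=\mathbb R^n$, $C_1=C_2=\{0\}$, $S=\mathbb R_+$, and
$$f=1-\operatorname{dist}(\cdot,M)^2,\qquad g=1,\qquad h(x)=(u_0-u_1)^T(x-u_1).$$
The dual point with $z=1$, $y=0$ has fibre $M$. It is optimal because $u_1$ is feasible with value $1$. Since $h(u_0)>0$, the system is not solvable near $u_0$. □

## Necessary and sufficient conditions

In this section $X_0=\mathbb R^n$. A nonempty closed convex set $M$ is prescribed, and the program varies. Write $\rho=\operatorname{dist}(\cdot,M)^2$. This function is convex and continuously differentiable, and is nonincreasing along every $d\in0^+M$. As $M$ is an intersection of closed halfspaces,
$$d\in0^+M\setminus V\ \Longrightarrow\ \text{some affine } b \text{ has } b\le0 \text{ on } M \text{ and } \nabla b^Td<0.\tag{9}$$

The first result concerns attainment, which is possible only if $M_0\ne\emptyset$.

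**THEOREM 4.** *Fix $S$, $C_1$, $C_2$, $z_0>0$, $\lambda_0\in\Lambda$ and $M$, with $M_0\ne\emptyset$. Consider all $f,g,h$ for which $(z_0,\lambda_0)$ is optimal for* (D) *with fibre $M$.*

(i) *If $y_0\notin\operatorname{ri}S^*$, then every such program* (P) *attains the maximum $z_0$ if and only if $M_0$ is bounded.*

(ii) *If $y_0\in\operatorname{ri}S^*$ and $v_0\in\operatorname{ri}C_1$, then every such program with $\Omega\ne\emptyset$ attains the maximum $z_0$ if and only if $0^+M_0$ is a linear subspace.*

Proof. Let $T_1$ and $T_2$ be the closed convex cones defined by $s(x|C_1)=v_0^Tx$ and $s(x|C_2)=w_0^Tx$. Then
$$R\subset0^+M_0=0^+M\cap T_1\cap T_2 .$$
If $M_0$ is bounded, then $R=\{0\}$. If $y_0\in\operatorname{ri}S^*$, then all the functions $y^Th$ with $y\in S^*$ are affine on $M$, and $R$ is the part of $0^+M_0$ on which their slopes vanish. Both sufficiency statements now follow from Theorem 1(b).

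For necessity in (i), take $0\ne d\in0^+M_0$. A hyperplane supporting $S^*$ properly at $y_0$ gives $\sigma\in S$ with $y_0^T\sigma=0$ and $-\sigma\notin S$. Set
$$f(x)=z_0+v_0^Tx-\rho(x),\qquad g(x)=1-w_0^Tx,\qquad h(x)=\exp(-d^Tx)\,\sigma .$$
Then $G\ge1$, $\Phi=\rho$, and
$$L(x;z,\lambda)=z-z_0+\rho(x)+\big(v-v_0+z(w-w_0)\big)^Tx+y^T\sigma\exp(-d^Tx).$$
Each term is nonincreasing along $d$, and the last is strictly decreasing unless $y^T\sigma=0$. So every dual feasible point has $y^T\sigma=0$, and evaluation at a point of $M_0$ then gives $z\ge z_0$. Thus $(z_0,\lambda_0)$ is optimal with fibre $M$, although $\Omega=\emptyset$.

For necessity in (ii), take $d\in0^+M_0$ with $-d\notin0^+M_0$. As $T_1$ is now a subspace, either $d\notin V$ or $-d\notin T_2$. In the first case take $b$ from (9), and put $a=-b$ and $\gamma=1+\max(a,0)$. In the second case take $w_1\in C_2$ with $(w_0-w_1)^Td>0$, and put $a(x)=(w_0-w_1)^Tx$ and $\gamma=1+a$. Set
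$$f(x)=z_0a(x)+v_0^Tx-\rho(x),\qquad g(x)=\gamma(x)-w_0^Tx,\qquad h=0 .$$
In both cases $G\ge1$, and $\Phi=\rho+z_0(\gamma-a)\ge z_0$, with equality exactly on $M$. Along a ray of $M_0$ with direction $d$, the objective is $z_0a/(1+a)$, which tends to $z_0$. So $(z_0,\lambda_0)$ is optimal by weak duality. But $p\ge\Phi>0$, so (P) does not attain the value $z_0$. □

**THEOREM 5.** *Let $n\ge2$. Consider all programs with $\Omega\ne\emptyset$ whose dual has an optimal solution with $z_0>0$ and fibre $M$.*

(i) *They all satisfy $\sup(\mathrm P)=\min(\mathrm D)$ if and only if $M$ is bounded.*

(ii) *Those for which this solution has $\lambda_0\in\operatorname{ri}\Lambda$ all satisfy $\sup(\mathrm P)=\min(\mathrm D)$ if and only if $M$ is a continuous cylinder.*

*When either condition fails, a gap occurs in the corresponding class for a program with $g=1$, $C_1=C_2=\{0\}$, continuously differentiable data, and at most two inequality constraints, satisfying Slater's condition.*

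Proof. Sufficiency follows from Theorems 1(b) and 2. For necessity, fix any $z_0>0$, and let $g=1$ and $C_1=C_2=\{0\}$.

(i) Take $0\ne d\in0^+M$, $u_1\in M$, and $\xi\ne0$ orthogonal to $d$. With $a(x)=\xi^T(x-u_1)$ and $S=\mathbb R^2_+$, set
$$f=z_0-a-\rho,\qquad h_1=-a,\qquad h_2(x)=1-a(x)+\exp(-d^Tx).$$
For $z=z_0$ and $y=(1,0)$, the Lagrangian is $\rho$. If $y_2>0$, the Lagrangian decreases strictly along $d$ and has no minimizer. If $y_2=0$, its value at $u_1$ is $z-z_0$. Hence $\min(\mathrm D)=z_0$, with fibre $M$. Slater's condition holds at large positive multiples of $\xi$. On $\Omega$ we have $a\ge1$, so $\sup(\mathrm P)\le z_0-1$.

(ii) Take $d\in0^+M\setminus V$ which is not inner. A line with direction $d$ which meets $M$ eventually stays in $M$, so some such line misses $M$. Separating it from $M$ gives $\xi\ne0$ with $\xi^Td=0$ and $\sup_{x\in M}\xi^Tx<\infty$. Let $a$ be the affine function with gradient $\xi$ and $\sup_Ma=0$, and take $b$ from (9). Writing $t_+=\max(t,0)$, define
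$$\Phi=\rho+a_+^2+\sum_{j=1}^\infty2^{-j}(a+b/j)_+^2 .$$
The series and its gradients converge uniformly on bounded sets. So $\Phi$ is convex, continuously differentiable and nonnegative, and it vanishes exactly on $M$. Every term is nonincreasing along $d$. If $a(u)>0$, then $a(u)+b(u)/j>0$ for large $j$. Therefore
$$a(u)>0\ \Longrightarrow\ \nabla\Phi(u)^Td<0.\tag{10}$$

Set $S=\mathbb R_+$, $h=1-a$ and $f=z_0+h-\Phi$. Then
$$L=z-z_0+\Phi+(y-1)h .$$
The choice $z=z_0$, $y=1$ is dual feasible, with fibre $M$ and a relatively interior multiplier. For a dual feasible point with $y\le1$, evaluation on $M$ gives $z\ge z_0$.

If $y>1$, a minimizer $u$ of $L$ would satisfy $\nabla\Phi(u)=(y-1)\xi\ne0$, so that $\Phi(u)>0$. Convexity would give
$$0\ge\Phi(u)+(y-1)\big(a(x)-a(u)\big)\qquad(x\in M).$$
Taking the supremum over $x$ yields $a(u)>0$. This contradicts (10), since $\xi^Td=0$. So $\min(\mathrm D)=z_0$.

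Slater's condition holds because $\xi\ne0$. On $\Omega$ we have $h\le0$ and $\Phi\ge1$, so $\sup(\mathrm P)\le z_0-1$. □

## Discussion and examples

The proof of Theorem 3 shows that Theorem 1(a) contains Theorem 2 of [8] for $z_0>0$. Theorem 3 applies, for instance, if $0\in\operatorname{int}\partial\Phi(u_0)$, or if one of $-f$, $g$, $y_0^Th$ is strictly convex near $u_0$.

For analytic data, Theorem 2 needs no hypothesis on the fibre. Let $X_0=\mathbb R^n$ and $S=\mathbb R^m_+$, let $f,g,h$ be real analytic, and let $C_1,C_2$ be polyhedral. Since $\Phi$ is constant on $M$, it is constant on the affine hull of $M$. So $M$ is an affine subspace. If each nonaffine constraint has a positive multiplier, then every $h_i$ is affine on $M$, and $\lambda_0$ is polyhedral on $M$. In this situation, feasibility of (P) and a positive minimum of (D) imply $\sup(\mathrm P)=\min(\mathrm D)$. The supremum is attained if $G$ is bounded above on $\Omega$. The Hessian may be singular, and for linear constraints there is no condition on the multipliers.

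Theorem 2 covers cases outside Theorem 1. Let $M=\{x\in\mathbb R^2:x_2\ge x_1^2\}$, $S=\mathbb R_+$, $C_1=C_2=\{0\}$, and
$$f=1+x_1-\rho,\qquad g=1,\qquad h=x_1 .$$
The Lagrangian $z-1+\rho+(y-1)x_1$ is unbounded below unless $y=1$, so no system with a different multiplier has a solution. Here $R=\{(0,t):t\ge0\}$ is not a subspace. However, $(0,1)$ is an inner direction, and Theorem 2 applies.

Neither part of the definition of a polyhedral multiplier can simply be omitted. The example in Theorem 5(i), with $M=\mathbb R^n$, has a gap although $\mathcal K$ is finitely generated. For the other part, let $C_1$ be the unit disc, $C_2=\{0\}$, $g=1$, $h=0$, and $f=1+x_1-(x_2-1)^2$. Then $\min(\mathrm D)=1$, the fibre is the line $x_2=1$, and $\mathcal K$ consists of linear functions. Yet $G=1$, and the objective $f(x)-\|x\|$ is everywhere less than $1$.

Converse theorems for smooth programs appear in Mangasarian [7] and in Craven and Mond [1]. Schaible [11] obtains converse theorems for fractional programs through an equivalent convex program. Jeyakumar [6] proves one for a subgradient dual with strongly and weakly convex functions.

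The subspace condition in Theorem 1(b), and the conjugate function argument which ends its proof, are adapted from Lagrangian duality; see [9, §§27 and 30] and, for recent forms, [2]. Rockafellar [10] showed that feasible faithfully convex programs, which include analytic ones, have no Lagrangian gap. The closest geometric precedent is the work of Ernst and Volle [3]. They use inner aperture directions, and the boundary rays and asymptotes of [5], to characterize objective functions and feasible sets for which the Lagrangian gap always vanishes. The use of inner directions here was suggested by that work.

Those results concern a dual in which the infimum of the Lagrangian need not be attained, whereas (1) requires attainment. The counterexamples in Theorem 5 satisfy Slater's condition and so have no Lagrangian gap. The gaps classified there are caused by the attainment requirement alone.

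## References

[1] B.D. Craven and B. Mond, "On converse duality in nonlinear programming", *Operations Res.* 19 (1971), 1075–1078.

[2] N. Dinh, M.A. Goberna, M.A. López and M. Volle, "Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality", arXiv:2106.09299 (2021).

[3] E. Ernst and M. Volle, "Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem", *J. Optim. Theory Appl.* 158 (2013), 668–686.

[4] Ky Fan, "Minimax theorems", *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953), 42–47.

[5] D. Gale and V. Klee, "Continuous convex sets", *Math. Scand.* 7 (1959), 379–391.

[6] V. Jeyakumar, "On subgradient duality with strong and weak convex functions", *J. Austral. Math. Soc. Ser. A* 40 (1986), 143–152.

[7] O.L. Mangasarian, "Duality in nonlinear programming", *Quart. Appl. Math.* 20 (1962), 300–302.

[8] B. Mond and B.D. Craven, "A duality theorem for a nondifferentiable nonlinear fractional programming problem", *Bull. Austral. Math. Soc.* 20 (1979), 397–406.

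[9] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[10] R.T. Rockafellar, "Ordinary convex programs without a duality gap", *J. Optim. Theory Appl.* 7 (1971), 143–148.

[11] S. Schaible, "Duality in fractional programming: a unified approach", *Operations Res.* 24 (1976), 452–461.
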